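\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[text={16cm,24cm}]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Prob}{\mathbf{P}}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\sgn}{sgn}

\title[Majority learning on trees: a short proof]{Majority learning on rooted regular trees: a short proof of the phase transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the learning model of Podder and Sarkar, agents on the rooted $m$-ary tree start with i.i.d.\ choices between two technologies. Each agent repeatedly adopts the technology that has just had more successes among its children, with ties broken fairly. The probability of using a given technology evolves under a polynomial map $g_m$. Podder and Sarkar proved that, when $m\geqslant 3$ and both technologies succeed with the same probability $p$, the number of fixed points of $g_m$ in $[0,1]$ changes from one to three at a threshold $p(m)\in(0,1)$, and they identified the limit for every i.i.d.\ initial law. We give a short proof of this theorem. A known identity for the simple random walk yields $g_m(x)-x=(x-1/2)(H_p(x)-1)$, where $H_p$ is a polynomial in $x(1-x)$ whose coefficients are non-negative and non-decreasing in $p$. The theorem can be read off from this formula, without derivatives or convexity. We also give brief proofs of their results for $m=2$, and for $m=3$ when one technology never fails.
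\end{abstract}

\maketitle

\section{Introduction}

\subsection{An overview of the learning model}
Fix an integer $m\geqslant 2$, and let $\mathbb{T}_m$ be the infinite rooted tree in which every vertex has $m$ children. At time $t\in\mathbb{N}_0$, the agent at a vertex $v$ uses a technology $C_t(v)\in\{B,R\}$. All agents try out their technologies, look at how their children fared, and choose again simultaneously. This model is due to Podder and Sarkar \cite{PS}, whose main theorem is a phase transition for two equally good technologies. Our purpose is to prove that theorem by a much shorter argument.

\subsection{The absolute majority policy}
Fix $p_B,p_R,\pi_0\in[0,1]$. The initial states $C_0(v)$ are i.i.d., each equal to $B$ with probability $\pi_0$. At time $t$, given the past and the current states, the agents perform independent experiments. The one at $v$ succeeds with probability $p_B$ if $C_t(v)=B$, and with probability $p_R$ if $C_t(v)=R$. Define the \emph{vote} of $v$ to be $+1$ after a success with $B$, $-1$ after a success with $R$, and $0$ after a failure. The update rule is
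\begin{equation}\label{rule}
C_{t+1}(v)=\begin{cases}
B & \text{if the votes of the children of $v$ have a positive sum,}\\
R & \text{if they have a negative sum,}
\end{cases}
\end{equation}
and an independent fair coin decides $C_{t+1}(v)$ when the sum is zero. We write $\nu_t$ for the joint law of the states at time $t$.

Let $A_k$ and $B_{m-k}$ be independent Binomial$(k,p_B)$ and Binomial$(m-k,p_R)$ random variables. As in \cite{PS}, put, for $x\in[0,1]$,
\begin{equation}\label{g}
g_m(x)=\sum_{k=0}^m f_m(k)\binom{m}{k}x^k(1-x)^{m-k},\qquad
f_m(k)=\Prob[A_k>B_{m-k}]+\tfrac12\Prob[A_k=B_{m-k}].
\end{equation}
Fixed points of $g_m$ are always understood to lie in $[0,1]$.

\subsection{Main results}
The four theorems below correspond to Theorems 1.1, 1.3, 1.4 and 1.6 of \cite{PS}, and the third is the main one. The first reduces the model to the iteration of $g_m$.

\begin{theorem}\label{thm:general}
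Let $m\geqslant 2$ and $p_B,p_R,\pi_0\in[0,1]$.
\begin{enumerate}[(i)]
\item For each $t$, the states $C_t(v)$ are i.i.d., and $\pi_t=\Prob[C_t(v)=B]$ satisfies $\pi_{t+1}=g_m(\pi_t)$.
\item The limit $\pi=\lim_{t\to\infty}\pi_t$ exists. It is the smallest fixed point of $g_m$ in $[\pi_0,1]$ if $g_m(\pi_0)\geqslant\pi_0$, and the largest one in $[0,\pi_0]$ if $g_m(\pi_0)\leqslant\pi_0$.
\item The laws $\nu_t$ converge weakly to the i.i.d.\ law under which each state is $B$ with probability $\pi$.
\end{enumerate}
\end{theorem}

In particular, a unique fixed point attracts every $\pi_0$. On the binary tree this is the situation for all parameter pairs but one.

\begin{theorem}\label{thm:two}
The function $g_2$ is strictly convex, linear or strictly concave according as $p_R-p_B$ is positive, zero or negative. It is the identity if $p_B=p_R=1$. Otherwise it has exactly one fixed point, which equals $1$ if $p_B=1$, equals $0$ if $p_R=1$, and lies in $(0,1)$ in all other cases.
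\end{theorem}

With three or more children, a phase transition appears.

\begin{theorem}[Main theorem]\label{thm:main}
For every $m\geqslant 3$ there is a $p(m)\in(0,1)$ such that the following hold when $p_B=p_R=p\in[0,1]$.
\begin{enumerate}[(i)]
\item If $p\leqslant p(m)$, then $1/2$ is the only fixed point of $g_m$, and $\pi=1/2$ for every $\pi_0$.
\item If $p>p(m)$, then $g_m$ has exactly three fixed points $\alpha$, $1/2$ and $1-\alpha$, where $\alpha=\alpha(p,m)\in[0,1/2)$. The limit $\pi$ equals $\alpha$ if $\pi_0<1/2$, equals $1/2$ if $\pi_0=1/2$, and equals $1-\alpha$ if $\pi_0>1/2$.
\end{enumerate}
\end{theorem}

The last result shows that a technology which never fails need not take over.

\begin{theorem}\label{thm:unequal}
Let $m=3$ and $p_B=1$.
\begin{enumerate}[(i)]
\item If $p_R<\sqrt3-1$, then $1$ is the only fixed point of $g_3$, and $\pi=1$ for every $\pi_0$.
\item If $p_R=\sqrt3-1$, the fixed points are $\alpha=2/3-1/\sqrt3$ and $1$. We have $\pi=\alpha$ if $\pi_0\leqslant\alpha$, and $\pi=1$ otherwise.
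\item If $p_R>\sqrt3-1$, there are exactly three fixed points $\alpha_1<\alpha_2<1$, and $\alpha_1>0$ unless $p_R=1$. The limit $\pi$ equals $\alpha_1$ if $\pi_0<\alpha_2$, equals $\alpha_2$ if $\pi_0=\alpha_2$, and equals $1$ if $\pi_0>\alpha_2$.
\end{enumerate}
\end{theorem}

\begin{remark}
These statements correct three slips in those of \cite{PS}. The main theorem is announced in the abstract of \cite{PS} for $m\geqslant3$, but is stated in the text for $m\geqslant 2$. By Theorem~\ref{thm:two} it is false for $m=2$, so Theorem~\ref{thm:main} covers every case in which it holds. Next, Theorem 1.3 of \cite{PS} places the fixed point of $g_2$ in $(0,1)$ even when exactly one of $p_B,p_R$ is $1$. Finally, Theorem 1.6 of \cite{PS} gives the limit $1$ for $\pi_0=\alpha_2$, although the sequence $\pi_t$ is then constant.
\end{remark}

\subsection{Motivation and related literature}
The model belongs to the study of social learning from neighbours, for which see \cite{EF,BG} and, for two technologies competing on $\mathbb{Z}$, \cite{CX,BRS}. Thresholds for iterated majorities also arise when the noise corrupts bits, instead of erasing votes as it does here. Examples are the tolerable noise for formulas \cite{ES} and biased majority dynamics \cite{CMQR}.

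The only earlier proof of Theorem~\ref{thm:main} that we know of is the one in \cite{PS}. It conditions on the number of children in state $B$ and rests on two long computations. The first \cite[Theorem 4.1]{PS} determines the signs of the second differences of $f_m$ through seven cases, and deduces that $g_m$ is convex on $[0,1/2]$ and concave on $[1/2,1]$. The second \cite[Theorem 4.4]{PS} shows, by an argument in the style of Russo's formula, that $g_m'(1/2)$ increases with $p$. Further steps relate this slope to the number of fixed points and evaluate it at $p=1$.

We condition instead on the number of children that succeed, and divide the fixed point $1/2$ out of $g_m(x)-x$. The quotient is visibly monotone both in $x(1-x)$ and in $p$, so none of the steps above is needed. The tool that performs the division, Lemma~\ref{lem:sign}, is not new. Summed over time, it is the expansion of the central binomial tail that Telgarsky \cite[Lemmas 2.1 and 2.2]{T} obtains by tracking the mass of a random walk across the origin. It also contains the familiar fact that $2k+1$ and $2k+2$ voters give the same majority probability when ties are broken fairly; see, for instance, \cite[Proposition 3.4]{CMQR}. Our contribution is to apply it at a binomial random time, where it settles the whole theorem. We include its proof, and use no result from the papers cited.

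\subsection{Organization of this paper}
Theorems~\ref{thm:general}, \ref{thm:two}, \ref{thm:main} and \ref{thm:unequal} are proved in \S\ref{sec:general}, \S\ref{sec:two}, \S\ref{sec:main} and \S\ref{sec:unequal} respectively. The complete proof of the main theorem consists of \S\ref{sec:general} and \S\ref{sec:main}. The thresholds $p(3)$ and $p(4)$ are computed in \S\ref{subsec:small}.

\section{Proof of Theorem~\ref{thm:general}}\label{sec:general}

Suppose that the states at time $t$ are i.i.d., each equal to $B$ with probability $x$. Then the votes are i.i.d.\ copies of a random variable $\xi$ with
\[
\Prob[\xi=1]=p_Bx,\qquad \Prob[\xi=-1]=p_R(1-x),
\]
and $\xi=0$ otherwise. Distinct vertices have disjoint sets of children and use independent coins, so the states at time $t+1$ are i.i.d.\ too. Conditioning on the number of children in state $B$ shows that each new state is $B$ with probability $g_m(x)$. This proves (i) by induction. By \eqref{rule}, it also gives
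\begin{equation}\label{sign}
2g_m(x)-1=\E\sgn(\xi_1+\dots+\xi_m),
\end{equation}
where the $\xi_i$ are independent copies of $\xi$ and $\sgn 0=0$.

With $U_i$ independent and uniform on $[0,1]$, we may take $\xi_i=\mathbf{1}\{U_i<p_Bx\}-\mathbf{1}\{U_i>1-p_R(1-x)\}$. This is non-decreasing in $x$, and hence so is $g_m$. Suppose that $g_m(\pi_0)\geqslant\pi_0$. Since $g_m$ is continuous and $g_m(1)\leqslant1$, there is a smallest fixed point $\beta$ in $[\pi_0,1]$. Applying $g_m$ repeatedly to $\pi_0\leqslant\pi_1$ and to $\pi_0\leqslant\beta$ gives $\pi_t\leqslant\pi_{t+1}\leqslant\beta$ for all $t$. So $\pi_t$ converges to a fixed point in $[\pi_0,\beta]$, which must be $\beta$. The case $g_m(\pi_0)\leqslant\pi_0$ is symmetric, and (ii) follows. Finally, (iii) holds because the $\nu_t$-probability of each cylinder set is a polynomial in $\pi_t$. \qed

\section{Proof of Theorem~\ref{thm:two}}\label{sec:two}

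We have $2f_2(0)=(1-p_R)^2$, $2f_2(1)=1+p_B-p_R$ and $2f_2(2)=2-(1-p_B)^2$. Therefore
\[
2\bigl(g_2(x)-x\bigr)=(1-p_R)^2(1-x)^2+2(p_B-p_R)\,x(1-x)-(1-p_B)^2x^2 .
\]
The coefficient of $x^2$ in this polynomial is $p_R^2-p_B^2$, which decides the convexity. If $p_B,p_R<1$, the polynomial is positive at $0$ and negative at $1$; having degree at most two, it has exactly one zero in between. If $p_R<p_B=1$, it is positive on $[0,1)$ and zero at $1$. If $p_B<p_R=1$, it is zero at $0$ and negative on $(0,1]$. If $p_B=p_R=1$, it vanishes identically. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

We first factorize $g_m(x)-x$, and then read off its sign. Fix $x\in[0,1]$, and let $S_0=0,S_1,S_2,\dots$ be the random walk whose steps are $+1$ with probability $x$ and $-1$ with probability $1-x$.

\begin{lemma}\label{lem:sign}
For every $n\geqslant0$, we have $\E[\sgn S_{n+1}-\sgn S_n]=(2x-1)\Prob[S_n=0]$.
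\end{lemma}

\begin{proof}
The sign changes only when the walk leaves $0$ or arrives at $0$. Departures contribute $(2x-1)\Prob[S_n=0]$ to the expectation. Arrivals contribute
\[
\Prob[S_n=-1,\,S_{n+1}=0]-\Prob[S_n=1,\,S_{n+1}=0].
\]
This difference is zero: a path ending at $0$ has equally many steps up and down, so it has the same probability as its mirror image.
\end{proof}

Let $p_B=p_R=p$. The number $N$ of non-zero votes among $\xi_1,\dots,\xi_m$ is Binomial$(m,p)$. Given which votes are non-zero, these are independent and equal $+1$ with probability $x$. Thus $\xi_1+\dots+\xi_m$ has the law of $S_N$, with $N$ independent of the walk. Telescoping in \eqref{sign} and applying Lemma~\ref{lem:sign}, we get
\[
2g_m(x)-1=\sum_{n=0}^{m-1}\Prob[N>n]\,\E[\sgn S_{n+1}-\sgn S_n]=(2x-1)\sum_{n=0}^{m-1}\Prob[N>n]\,\Prob[S_n=0].
\]
The walk can be at $0$ only at even times, so this says that
\begin{equation}\label{key}
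g_m(x)-x=\bigl(x-\tfrac12\bigr)\bigl(H_p(x)-1\bigr),\qquad
H_p(x)=\sum_{0\leqslant 2k<m}\Prob[N>2k]\binom{2k}{k}\bigl(x(1-x)\bigr)^k .
\end{equation}

Since $m\geqslant3$, the sum includes the term $k=1$. Two properties follow at once.
\begin{enumerate}[(a)]
\item For $p>0$, the function $H_p$ is symmetric about $1/2$ and strictly increasing on $[0,1/2]$, because the same is true of $x(1-x)$. Also $H_p(0)=\Prob[N>0]\leqslant1$.
\item The value $H_p(1/2)$ is continuous and strictly increasing in $p$, because each binomial tail $\Prob[N>2k]$ is. It equals $0$ at $p=0$, and is at least $1+\frac12$ at $p=1$.
\end{enumerate}
By (b), there is a unique $p(m)\in(0,1)$ with $H_{p(m)}(1/2)=1$.

If $p\leqslant p(m)$, then $H_p(x)<1$ for all $x\neq1/2$, by (a) and (b), or because $H_0\equiv0$ when $p=0$. So \eqref{key} shows that $1/2$ is the only fixed point, and Theorem~\ref{thm:general}(ii) gives $\pi=1/2$.

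If $p>p(m)$, then $H_p(0)\leqslant1<H_p(1/2)$. By (a), there is an $\alpha\in[0,1/2)$ such that $H_p-1$ is positive on $(\alpha,1-\alpha)$, zero at $\alpha$ and $1-\alpha$, and negative elsewhere. By \eqref{key}, the fixed points are exactly $\alpha$, $1/2$ and $1-\alpha$, and
\[
g_m(x)>x\ \text{ on }[0,\alpha)\cup(\tfrac12,1-\alpha),\qquad
g_m(x)<x\ \text{ on }(\alpha,\tfrac12)\cup(1-\alpha,1].
\]
Theorem~\ref{thm:general}(ii) now gives the three stated limits. \qed

\subsection{The threshold for small values of $m$}\label{subsec:small}
For $m\in\{3,4\}$, the sum in \eqref{key} has two terms, and the equation $H_p(1/2)=1$ becomes $\Prob[N\geqslant3]=2\Prob[N=0]$. For $m=3$ this reads $p^3=2(1-p)^3$, whence
\[
p(3)=\frac{1}{1+2^{-1/3}}\approx0.557507 .
\]
For $m=4$ it reads $4p^3-3p^4=2(1-p)^4$, whose root in $(0,1)$ is $p(4)\approx0.42842$. Both values agree with \cite[\S4.1]{PS}.

\section{The model with $m=3$ and $p_B=1$: proof of Theorem~\ref{thm:unequal}}\label{sec:unequal}

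Put $s=1-p_R$. Then $f_3(0)=s^3/2$, $f_3(1)=s$ and $f_3(2)=f_3(3)=1$. In particular $g_3(1)=1$. For $x<1$, let $z=x/(1-x)$, which increases from $0$ to $\infty$. Subtracting $x=x(1-x)^2+2x^2(1-x)+x^3$ from \eqref{g} gives
\[
g_3(x)-x=(1-x)^3Q(z),\qquad Q(z)=z^2-(1-3s)z+\tfrac12s^3 .
\]
The roots of $Q$ have sum $1-3s$ and product $s^3/2\geqslant 0$. Hence $Q$ has no root, a double root or two distinct roots in $[0,\infty)$ according as $1-3s$ is less than, equal to or greater than $\sqrt{2s^3}$. The function $3s+\sqrt{2s^3}=s(3+\sqrt{2s})$ is strictly increasing, and at $s=2-\sqrt3$ it takes the value $(2-\sqrt3)(2+\sqrt3)=1$. So the three cases are $p_R<\sqrt3-1$, $p_R=\sqrt3-1$ and $p_R>\sqrt3-1$.

In the first case, $g_3(x)>x$ on $[0,1)$. In the second, the same holds except at the double root $z=(3\sqrt3-5)/2$, which corresponds to $x=2/3-1/\sqrt3$. In the third, the two roots give fixed points $\alpha_1<\alpha_2$ in $[0,1)$, with $\alpha_1=0$ only if $s=0$. Here $g_3(x)-x$ is negative on $(\alpha_1,\alpha_2)$ and positive on $[0,\alpha_1)\cup(\alpha_2,1)$. In each case, the limit $\pi$ follows from Theorem~\ref{thm:general}(ii). \qed

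\end{document}
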